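\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\title{Evaluating Median Treatment Regimes without Propensity\\ or Density Rates: Sharp Entropy and Smoothness Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a median optimal treatment regime is measured by its Average Conditional Median Effect (ACME). Leqi and Kennedy showed that the ACME can be estimated efficiently when two nuisance functions are learned at roughly the rate $n^{-1/4}$: the conditional median, and the product of the propensity score with the outcome density at the median. We study when the second requirement can be dropped. We give an estimator whose remainder bound is never of larger order than theirs, and in which the product of nuisance errors is replaced by an integral of the \emph{cube root} of the entropy of a class containing the medians. If that entropy is $O(s^{-p})$ at scale $s$ with $p<4/3$, the estimator attains the efficiency bound with no smoothness of the propensity score or outcome density in the covariates, and for any covariate distribution. A matching lower bound shows that $4/3$ cannot be improved, even in a randomized trial. Thus a Donsker condition, which suffices for mean outcomes, does not suffice for medians. For H\"older medians and a covariate density bounded above and below, a second estimator is efficient whenever the smoothness exceeds half the dimension, and this threshold is also sharp. The results cover fixed policies and, under a margin condition, the optimal policy.
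\end{abstract}

\section{Introduction}

A treatment regime uses a subject's covariates to decide whether to treat. When outcomes are skewed or contaminated, it is natural to base this decision on conditional medians. \citet{leqi2021} proposed treating the subjects whose conditional median $m_1(X)$ under treatment exceeds their conditional median $m_0(X)$ under control. They measured the value of a policy $d$ by the Average Conditional Median Effect (ACME), $\psi_d=\E[m_{d(X)}(X)]$. Their main result is that a doubly robust-style estimator satisfies
\begin{equation}\label{eq:LK}
\wh\psi_{d,\mathrm{dr}}-\psi_d=(\PP_n-\PP)\xi_d+O_\PP\Big(\sum_{a=0}^1(\delta_a^2+\delta_a\eta_a)\Big)+o_\PP(n^{-1/2}).
\end{equation}
Here $\xi_d-\psi_d$ is the efficient influence function, $\delta_a$ is the $L_2$ error in estimating $m_a$, and $\eta_a$ is the $L_2$ error in estimating $q_a$, the propensity score times the outcome density at the median. Efficiency follows if $\delta_a=o_\PP(n^{-1/4})$ and $\eta_a=O_\PP(n^{-1/4})$. The second condition is demanding. The function $q_a$ is unknown even in a randomized trial, and the model does not require it to be continuous in the covariates.

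Debiased methods for other functionals of conditional quantiles also rely on rates for a density-dependent nuisance \citep{chernozhukov2021,kallus2023,escanciano2026}. For a broad family of functionals, \citet{jin2025} show that a remainder of the form~\eqref{eq:LK} is optimal when only the nuisance errors are known. An improvement should therefore be expected to use some structure. For conditional \emph{means}, structure on the outcome regression alone is enough. In the work closest to ours, \citet{hirshberg2021} obtain efficiency from balancing weights when the regression error lies in a Donsker class, with no rate for the propensity score. \citet{guyin2026}, \citet{gu2026} and \citet{hu2026} obtain improvements on the product rate, and lower bounds, for general function classes in the partially linear model and related problems. Under H\"older smoothness, higher-order influence functions give improvements for means \citep{robins2008,robins2009} and for marginal quantiles \citep{zhang2026}.

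Conditional medians present an additional obstacle. The weights must balance functions of the covariates against $q_a$, and no function of one observation is unbiased for the density in $q_a$. Balancing for high-dimensional linear quantile regression, for example, takes density estimates as an input \citep{giessing2021}. We show that this obstacle changes the minimax rate, and we find the rate.
\begin{itemize}
\item \emph{General classes.} Suppose the medians lie in a class with entropy $H(s)$ at scale $s$. Our main result, Theorem~\ref{thm:fixed}, essentially replaces $\delta_a\eta_a$ in~\eqref{eq:LK} by
\[
\int_0^{\delta_a}\min\big\{\eta_a,\ (H(s)/n)^{1/3}\big\}\,ds .
\]
If $H(s)\lesssim s^{-p}$ with $p<4/3$, efficiency needs no rate for $q_a$. For every $p>4/3$ there is such a class over which root-$n$ estimation is impossible. The threshold corresponds to medians that can be learned at the rate $n^{-3/10}$.
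\item \emph{H\"older classes.} If the medians are $\beta$-smooth in $D$ dimensions and the covariate density is bounded above and below, $\beta>D/2$ suffices. The H\"older example of \citet{leqi2021} asks for this much smoothness of the median, the propensity score and the density. For $\beta<D/2$ the minimax exponent is $\beta/D$.
\end{itemize}

Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:est} the estimator for general classes, and Section~\ref{sec:holder} the estimator for H\"older classes. We choose the weights sequentially, following the defensive forecasting principle of \citet{vovk2005}. The first construction also uses the multiplicative update of \citet{cesa2007}, and chaining in an online algorithm as in \citet{gaillard2015}. The second uses the fact that bounded gradient iterates force small average gradients \citep{angelopoulos2025}. The ingredient specific to medians is that each scale of the function class is balanced with its own outcome bandwidth.

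\section{Preliminaries}

We observe iid copies of $Z=(X,A,Y)\sim\PP$, with covariates $X\in\mathbb R^D$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R$. Let $F_a(\cdot\mid x)$, $f_a(\cdot\mid x)$ and $m_a(x)$ be the distribution function, density and median of $Y$ given $X=x$ and $A=a$. Put
\[
\pi_a(x)=\PP(A=a\mid X=x),\qquad q_a(x)=\pi_a(x)f_a(m_a(x)\mid x),\qquad \gamma=m_1-m_0 .
\]
For a policy $d:\mathbb R^D\to\{0,1\}$ write $d_1=d$ and $d_0=1-d$. The ACME is $\psi_d=\E[\sum_a d_a(X)m_a(X)]$. It has a causal interpretation under consistency, positivity and exchangeability \citep[Section~3]{leqi2021}. The following assumption is in force throughout.

\begin{assumption}\label{as:model}
There are known constants $W,L\ge1$ such that, for $a\in\{0,1\}$, almost surely $q_a(X)\ge 1/W$ and $f_a(\cdot\mid X)$ is $L$-Lipschitz on $\mathbb R$. Also $\E[m_a(X)^2]<\infty$. The set of such distributions is denoted by $\cP$.
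\end{assumption}

An $L$-Lipschitz density is at most $\sqrt L$, so $q_a\le\sqrt L$. These are the boundedness and Lipschitz conditions of \citet{leqi2021}; we do not need their differentiability condition. They show that the efficient influence function is $\xi_d-\psi_d$, where
\[
\xi_d(Z)=\sum_{a=0}^1\Big[d_a(X)m_a(X)+w_a^*(X)\one\{A=a\}\big(\tfrac12-\one\{Y\le m_a(X)\}\big)\Big],\qquad w_a^*=\frac{d_a}{q_a}.
\]
We call an estimator \emph{efficient} if its error is $(\PP_n-\PP)\xi_d+o_\PP(n^{-1/2})$. It then attains the nonparametric bound $\sigma_d^2=\mathrm{Var}(\xi_d)$.

Let $Z^n=(Z_1,\dots,Z_n)$, $n\ge2$, be the evaluation sample, with empirical measure $\PP_n$. An independent training sample $Z^{n,0}$ supplies estimates $\wh m_a$ and $\wh q_a$, with errors
\[
\delta_a=\|\wh m_a-m_a\|,\qquad \eta_a=\|\wh q_a-q_a\| .
\]
We truncate $\wh q_a$ to $[1/W,\sqrt L]$, which cannot increase $\eta_a$, and set $\wh w_a=d_a/\wh q_a$.

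Let $\cM$ be a known class of candidate medians. Let $H\ge0$ be a nonincreasing function such that, for every $s>0$ and every finitely supported probability measure $Q$, the class $\cM$ is covered by at most $e^{H(s)}$ balls of radius $s$ in $L_2(Q)$. We say that $\cM$ has \emph{entropy exponent $p$} if it is uniformly bounded and $H(s)=Cs^{-p}$ is such a function; we then use this $H$. Additive models with bounded components of bounded variation have $p=1$. A ball of $\beta$-H\"older functions on $[0,1]^D$ has $p=D/\beta$, even for covers in the supremum norm \citep[Theorem~2.7.1]{vdvw1996}. We assume that covers and minimizers are selected measurably.

\paragraph{Additional Notation}
We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L_2(\PP)$ and $L_1(\PP)$ norms, and $\|\cdot\|_n$ for the $L_2(\PP_n)$ norm. The truncation of $x$ to $[u,v]$ is $[x]_u^v$. The constants $c,C>0$, and those hidden by $\lesssim$, may depend on $W$, $L$ and the fixed parameters of the class under discussion. They never depend on $n$.

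\section{Minimax Lower Bounds}\label{sec:lower}

In this section we show that root-$n$ estimation can fail even in a very favorable design. Let $\cP_{\rm rct}$ consist of those $\PP\in\cP$ for which $X$ is uniform on $[0,1]^D$, $\pi_1\equiv1/2$ and $\gamma\ge1/2$. We take $d\equiv1$, which is then also the optimal policy. We assume that $W$ and $L$ exceed an absolute constant. Define
\begin{equation}\label{eq:rho}
\rho_n(\delta,\eta)=n^{-1/2}+\delta^2+\sup_{0<s\le\delta}\,s\min\big\{\eta,\ (ns^p)^{-1/3}\big\}.
\end{equation}

\begin{theorem}\label{thm:lower}
For each $p>0$ there are a class $\cM_p$ with entropy exponent $p$ in the supremum norm, constant functions $\wh m_a,\wh q_a$, and $c>0$ with the following property. For all $n$, all $n^{-1/2}\le\delta\le n^{-1/(2+p)}$ and all $0\le\eta\le1$,
\[
\inf_{\wh\psi}\ \sup_{\PP}\ \PP\big(|\wh\psi-\psi_d|\ge c\,\rho_n(\delta,\eta)\big)\ge\frac14 .
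\]
The infimum is over estimators based on $n$ observations. The supremum is over $\PP\in\cP_{\rm rct}$ with $m_a\in\cM_p$, $\delta_a\le\delta$ and $\eta_a\le\eta$ for both $a$.
\end{theorem}

The upper limit on $\delta$ is the rate at which the medians can always be learned in such a class (Lemma~\ref{lem:pilot}). With this $\delta$ and with $\eta=1$,
\begin{equation}\label{eq:rate}
\rho_n\big(n^{-1/(2+p)},1\big)\asymp
\begin{cases}
n^{-1/2}, & p\le 4/3,\\
n^{-5/(6+3p)}, & 4/3<p\le3,\\
n^{-1/p}, & p>3 .
\end{cases}
\end{equation}
For $4/3<p<2$, the class $\cM_p$ and its absolutely convex hull are bounded Donsker classes, and the medians can be learned faster than $n^{-1/4}$. Nevertheless the ACME is not root-$n$ estimable. The theorem of \citet{hirshberg2021} therefore has no uniform analogue for medians.

The cube root has a simple source. Moving the median by $s$ costs a $\chi^2$ divergence of order $s^2$. Changing the density at the median by $\theta$ costs only $\theta^3$, because the change can be confined to an interval of length $\theta$.

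The next bound concerns H\"older classes. Let $\mathcal C^\beta$ be a ball of $\beta$-H\"older functions on $[0,1]^D$, of known radius at least one.

\begin{theorem}\label{thm:lowerH}
For every $\beta>0$ and $\varepsilon>0$, and all sufficiently large $n$,
\[
\inf_{\wh\psi}\ \sup_{\PP\in\cP_{\rm rct}:\ m_0,m_1\in\mathcal C^\beta}\PP\big(|\wh\psi-\psi_d|\ge n^{-\beta/D-\varepsilon}\big)\ge\frac14 .
\]
\end{theorem}

Appendix~\ref{app:lower} proves these theorems by the methods of orthogonal mixtures \citep{ingster2003} and moment matching \citep{lepski1999}, respectively.

\section{Estimation of the ACME}\label{sec:est}

In this section we attain the bound of Theorem~\ref{thm:lower}. The estimator is
\begin{equation}\label{eq:est}
\wh\psi_d=\frac1n\sum_{t=1}^n\sum_{a=0}^1\Big[d_a(X_t)\wh m_a(X_t)+w_{a,t}\one\{A_t=a\}\big(\tfrac12-\one\{Y_t\le\wh m_a(X_t)\}\big)\Big].
\end{equation}
The choice $w_{a,t}=\wh w_a(X_t)$ gives the estimator of \citet{leqi2021}. We instead correct $\wh w_a(X_t)$ using the observations that precede $Z_t$, as described in Section~\ref{sec:construct}. The correction depends on $\cM$ and on a smallest bandwidth $b_0\in[n^{-1/4},1]$. Put
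\[
b(s)=\max\big\{b_0,\ (H(s)/n)^{1/3}\big\},\qquad J(\delta,\eta)=\int_0^\delta\min\{\eta,b(s)\}\,ds .
\]

\subsection{ACME of a Fixed Policy}

The main theorem allows arbitrary nuisance estimators, and it allows $\cM$ to be misspecified. Let $\Delta_a=\inf_{g\in\cM}\|g-m_a\|$ and
\[
R_n=\sum_{a=0}^1\Big\{\delta_a^2+J(\delta_a,\eta_a)+\eta_a\min(\delta_a,\Delta_a)\Big\}.
\]

\begin{theorem}\label{thm:fixed}
Let $d$ be a policy that is fixed given $Z^{n,0}$. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, $W$ and $L$, such that
\[
\big|\wh\psi_d-\psi_d-(\PP_n-\PP)\xi_d\big|\le C\Big\{R_n+\frac1{\sqrt n}\sum_{a=0}^1\big(\delta_a^{1/2}+\eta_a\big)+\frac1n\Big\}
\]
with probability at least $1-\varepsilon-(\delta_0^2+\delta_1^2)/b_0^2$, conditionally on $Z^{n,0}$. In particular, if $\delta_a=o_\PP(b_0)$ and $\eta_a=o_\PP(1)$ for both $a$, then
\[
\wh\psi_d-\psi_d=(\PP_n-\PP)\xi_d+O_\PP(R_n)+o_\PP(n^{-1/2}).
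\]
\end{theorem}

Since $J(\delta,\eta)\le\delta\eta$, we always have $R_n\le\sum_a(\delta_a^2+2\delta_a\eta_a)$. So the guarantee~\eqref{eq:LK} is retained however badly $\cM$ is chosen. When $\cM$ contains the medians, we gain a second route to efficiency, and the estimator need not know which route applies.

\begin{corollary}\label{cor:eff}
Take $b_0=n^{-1/4}$. Suppose that for each $a$ we have $\delta_a=o_\PP(n^{-1/4})$, $\eta_a=o_\PP(1)$, and at least one of the following:
\begin{enumerate}
\item $\delta_a\eta_a=o_\PP(n^{-1/2})$;
\item $m_a\in\cM$, the class $\cM$ has entropy exponent $p<4/3$, and $\delta_a=o_\PP(n^{-1/(6-2p)})$.
\end{enumerate}
Then $\wh\psi_d$ is efficient, $\sqrt n(\wh\psi_d-\psi_d)\leadsto N(0,\sigma_d^2)$, and the sample variance of the $n$ summands in~\eqref{eq:est} is consistent for $\sigma_d^2$. If $\cM$ has entropy exponent $p<4/3$, the nuisance estimators of Lemma~\ref{lem:pilot} satisfy these conditions at every $\PP\in\cP$ with $m_0,m_1\in\cM$.
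\end{corollary}

For $p\le1$, the rate in the second condition already follows from $\delta_a=o_\PP(n^{-1/4})$. The next corollary shows that Theorem~\ref{thm:fixed} is also sharp outside the root-$n$ regime.

\begin{corollary}\label{cor:minimax}
Let $\cM$ have entropy exponent $p\ne3$, and fix $\varepsilon>0$. For large $n$, for $\delta\lesssim n^{-1/(2+p)}$ and for $\eta\le1$, there is a choice of $b_0$ such that
\[
\sup_\PP\ \PP\big(|\wh\psi_d-\psi_d|>C\rho_n(\delta,\eta)\big)\le\varepsilon .
\]
Here $\wh m_a,\wh q_a$ are any given functions, the supremum is over $\PP\in\cP$ with $m_a\in\cM$, $\delta_a\le\delta$ and $\eta_a\le\eta$, and $C$ does not depend on $n,\delta,\eta$. If no nuisance estimates are given, then~\eqref{eq:rate} is the minimax rate for the hardest class with entropy exponent $p$ in the supremum norm. For $p=3$ the upper bounds hold with an extra factor $\log n$.
\end{corollary}

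\subsection{ACME of the Optimal Policy}

We next consider the value of $d^*=\one\{\gamma>0\}$. Let $\wh\gamma$ be any estimator of $\gamma$ built from $Z^{n,0}$, and let $\wh d=\one\{\wh\gamma>0\}$. We use the same margin condition as \citet{leqi2021}.

\begin{assumption}[Margin Condition]\label{as:margin}
There are $\alpha,c_0>0$ such that $\PP(|\gamma(X)|\le t)\le(c_0t)^\alpha$ for all $t>0$.
\end{assumption}

\begin{theorem}\label{thm:opt}
Suppose that Assumption~\ref{as:margin} holds, $\|\wh\gamma-\gamma\|=o_\PP(1)$, and $\delta_a=o_\PP(b_0)$ and $\eta_a=o_\PP(1)$ for both $a$. Then
\[
\wh\psi_{\wh d}-\psi_{d^*}=(\PP_n-\PP)\xi_{d^*}+O_\PP\Big(R_n+\min\Big\{\|\wh\gamma-\gamma\|_\infty^{1+\alpha},\ \|\wh\gamma-\gamma\|^{\frac{2(1+\alpha)}{2+\alpha}}\Big\}\Big)+o_\PP(n^{-1/2}).
\]
\end{theorem}

The terms in the minimum are the usual regret bounds for plug-in rules \citep{audibert2007}; the improvement is in $R_n$. For example, suppose $m_0,m_1\in\cM$ with $p<\min\{4/3,\,2\alpha/(2+\alpha)\}$. Take $b_0=n^{-1/4}$, the estimators of Lemma~\ref{lem:pilot}, and $\wh\gamma=\wh m_1-\wh m_0$. Then $\|\wh\gamma-\gamma\|=O_\PP(n^{-1/(2+p)})$, the regret term is $o_\PP(n^{-1/2})$, and $\wh\psi_{\wh d}$ is efficient for $\psi_{d^*}$ with no further conditions.

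\subsection{Construction of the Estimator}\label{sec:construct}

The two arms are handled separately, so fix $a$. For a bandwidth $b$, let
\[
\kappa_t(b)=\frac{\one\{A_t=a,\ |Y_t-\wh m_a(X_t)|\le b\}}{2b}.
\]
This is a proxy for $q_a(X_t)$, with variance of order $1/b$. We set up a collection of tests, each of which bets that the weights are imbalanced along one function. The weights are then chosen to keep the total capital of the tests small.

\begin{enumerate}
\item[Step 1] Covers. Let $\ell=\lceil\log_2n\rceil$, $s_l=2^{-l}$ and $\cN_0=\{0\}$. For $1\le l\le\ell$, let $\cN_l$ consist of $0$ and the at most $e^{H(s_l)}$ centers of an $s_l$-cover of $\cM-\wh m_a$ in $\|\cdot\|_n$. Choose the covers using only $Z^{n,0}$ and the \emph{unordered} covariates $X_1,\dots,X_n$.

\item[Step 2] Tests. Consider each $l\in\{1,\dots,\ell\}$ with $b(s_l)\le1$, and each $(v,v')\in\cN_l\times\cN_{l-1}$ with $\|v-v'\|_n\le3s_l$. For each choice of sign, create a test $\tau$ with
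\[
\zeta_\tau=\pm\frac{v-v'}{3s_l},\qquad b_\tau=b(s_l),\qquad \lambda_\tau=\frac{b_\tau^2}{6WL},\qquad V_0(\tau)=\frac{e^{-2H(s_l)}}{8\ell},
\]
and put $\wt\zeta_\tau=[\zeta_\tau]_{-1/b_\tau}^{1/b_\tau}$.

\item[Step 3] Weights. For $t=1,\dots,n$, compute
\begin{align*}
u_t&=\sum_\tau\lambda_\tau V_{t-1}(\tau)\,\wt\zeta_\tau(X_t),\qquad\qquad w_{a,t}=\big[\wh w_a(X_t)+u_t\big]_0^W,\\
\Gamma_t(\tau)&=\wt\zeta_\tau(X_t)\big\{d_a(X_t)-w_{a,t}\kappa_t(b_\tau)\big\}-WLb_\tau\big\{1+\wt\zeta_\tau(X_t)^2\big\},\\
V_t(\tau)&=V_{t-1}(\tau)\{1+\lambda_\tau\Gamma_t(\tau)\}.
\end{align*}
\end{enumerate}

The weight $w_{a,t}$ does not depend on $(A_t,Y_t)$. This allows the outcomes to be used for balancing without biasing the score in~\eqref{eq:est}. The last term of $\Gamma_t$ prevents a test from profiting from the bias of $\kappa_t$.

\begin{remark}
Unlike the estimator of \citet{leqi2021}, this construction uses $W$ and $L$; any valid upper bounds will do. It also enumerates covers of $\cM$, so it is not computationally efficient in general. Exchanging the two samples and averaging recovers the full sample size in the efficiency statements.
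\end{remark}

\section{Estimation under H\"older Smoothness}\label{sec:holder}

For $\cM=\mathcal C^\beta$, Corollary~\ref{cor:eff} gives efficiency when $\beta>3D/4$, whereas Theorem~\ref{thm:lowerH} excludes only $\beta<D/2$. In this section we close the gap using the linear structure of the class. We assume that $X$ has a density on $[0,1]^D$ between two fixed positive constants. That density need not be known or continuous.

Let $\Pi_l$ be the orthogonal projection, under Lebesgue measure, onto the functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each of the $k_l=2^{lD}$ dyadic cubes of side $2^{-l}$. Put $K_0=\Pi_0$ and $K_l=\Pi_l-\Pi_{l-1}$. These are mutually orthogonal projections, with kernels $K_l(x,x')$. In this section $\ell$ is the largest integer with $k_\ell\le n/\log n$, and
\[
b_l=\max\big\{n^{-1/4},(k_l/n)^{1/2}\big\},\qquad \lambda_l=\frac{b_l}{k_l\log^2n},\qquad 0\le l\le\ell .
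\]

\begin{enumerate}
\item[Step 1] Nuisance training. From $Z^{n,0}$, obtain $\wh m_a\in\mathcal C^\beta$ and $\wh q_a$ by Lemma~\ref{lem:pilot}(b) and (c).
\item[Step 2] Weight training. For each arm, make one pass through a second independent training sample of size $n$. Start from the function $u_0=0$ and set
\[
w_t=[\wh w_a+u_{t-1}]_{-2W}^{2W},\quad \wh r_{t,l}=d_a(X_t)-w_t(X_t)\kappa_t(b_l),\quad u_t=u_{t-1}+\sum_{l=0}^\ell\lambda_l\wh r_{t,l}K_l(\cdot,X_t).
\]
Output the function $\bar w_a=\frac{2}{n(n-1)}\sum_{T=1}^{n-1}\sum_{t=1}^Tw_t$.
\item[Step 3] Evaluation. Let $\wt\psi_d$ be~\eqref{eq:est}, computed on $Z^n$ with $w_{a,t}=\bar w_a(X_t)$.
\end{enumerate}

\begin{theorem}\label{thm:holder}
Suppose $m_0,m_1\in\mathcal C^\beta$ and the covariate density is bounded as above. Let $d$ be fixed given $Z^{n,0}$. Uniformly over such $\PP\in\cP$,
\[
\wt\psi_d-\psi_d=\begin{cases}O_\PP(n^{-1/2}),&\beta>D/2,\\ O_\PP(n^{-\beta/D}\log^3n),&\beta\le D/2.\end{cases}
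\]
If $\beta>D/2$, then $\wt\psi_d$ is efficient at every such $\PP$. If in addition Assumption~\ref{as:margin} holds and $\|\wh\gamma-\gamma\|=o_\PP(1)$, then $\wt\psi_{\wh d}$ has the expansion in Theorem~\ref{thm:opt} with $R_n$ deleted.
\end{theorem}

Together with Theorem~\ref{thm:lowerH} and the parametric lower bound, this shows that the minimax exponent over H\"older medians is $\min\{1/2,\beta/D\}$.

\section{Discussion}

We have shown that assumptions on the conditional medians alone can replace rate conditions on the propensity score and outcome density. For general classes the threshold is entropy exponent $4/3$, and for H\"older classes it is smoothness $D/2$. Neither threshold improves when treatment is randomized. This differs from the mean value of a policy, which inverse probability weighting estimates at the root-$n$ rate in a trial under only a moment condition.

Some questions remain open. At $p=4/3$ we obtain the root-$n$ rate but not efficiency. At $p=3$ and $\beta=D/2$ the upper bounds contain logarithms, and for $\beta<D/2$ we determine only the exponent. Theorem~\ref{thm:holder} shows that entropy does not determine the rate for an individual class, and it would be useful to know what does. Finally, our results are theoretical, and we have not studied the estimators numerically.

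\begin{thebibliography}{99}
\small
\bibitem[Angelopoulos et~al.(2025)]{angelopoulos2025} A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.
\bibitem[Audibert and Tsybakov(2007)]{audibert2007} J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35:608--633, 2007.
\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.
\bibitem[Chernozhukov et~al.(2021)]{chernozhukov2021} V.~Chernozhukov, W.~K. Newey, V.~Quintas-Martinez, and V.~Syrgkanis. Automatic debiased machine learning via Riesz regression. arXiv:2104.14737, 2021.
\bibitem[Escanciano and Gazzei(2026)]{escanciano2026} J.~C. Escanciano and G.~Gazzei. Debiasing functionals of conditional distributions. arXiv:2610.38529, 2026.
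\bibitem[Gaillard and Gerchinovitz(2015)]{gaillard2015} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{Conference on Learning Theory}, 2015.
\bibitem[Giessing and Wang(2021)]{giessing2021} A.~Giessing and J.~Wang. Debiased inference on heterogeneous quantile treatment effects with regression rank-scores. arXiv:2102.01753, 2021.
\bibitem[Gu(2026)]{gu2026} Y.~Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
\bibitem[Gu et~al.(2026)]{guyin2026} Y.~Gu, Q.~Yin, T.~Cai, and J.~Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
\bibitem[Hirshberg and Wager(2021)]{hirshberg2021} D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49:3206--3227, 2021.
\bibitem[Hu and Simchi-Levi(2026)]{hu2026} H.~Hu and D.~Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.
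\bibitem[Ingster and Suslina(2003)]{ingster2003} Y.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem[Jin and Syrgkanis(2025)]{jin2025} J.~Jin and V.~Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.
\bibitem[Kallus and Oprescu(2023)]{kallus2023} N.~Kallus and M.~Oprescu. Robust and agnostic learning of conditional distributional treatment effects. In \emph{AISTATS}, 2023.
\bibitem[Lepski et~al.(1999)]{lepski1999} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.
\bibitem[Leqi and Kennedy(2021)]{leqi2021} L.~Leqi and E.~H. Kennedy. Median optimal treatment regimes. arXiv:2103.01802, 2021.
\bibitem[Robins et~al.(2008)]{robins2008} J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421. IMS, 2008.
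\bibitem[Robins et~al.(2009)]{robins2009} J.~Robins, E.~Tchetgen Tchetgen, L.~Li, and A.~van~der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.
\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[van~der Vaart and Wellner(2011)]{vdvw2011} A.~W. van~der Vaart and J.~A. Wellner. A local maximal inequality under uniform entropy. \emph{Electronic Journal of Statistics}, 5:192--203, 2011.
\bibitem[Vovk et~al.(2005)]{vovk2005} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\bibitem[Zhang et~al.(2026)]{zhang2026} Y.~Zhang, L.~Liu, and Z.~Zhang. Higher-order debiased estimators for general treatment models. arXiv:2606.01706, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs in Section~\ref{sec:lower}}\label{app:lower}

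Let $\Lambda$ be the distribution function of a smooth, even, compactly supported density that equals $1$ on $[-1/4,1/4]$. Let $\varphi$ be smooth, equal to $1$ on $[-1/8,1/8]$, and zero outside $[-1/4,1/4]$. In all constructions $X$ is uniform, $\pi_1\equiv1/2$, and $F_0(y\mid x)=\Lambda(y+1)$, so that $m_0\equiv-1$ and $q_0\equiv1/2$. Only $F_1$ varies. It will be a perturbation of $\Lambda$ supported in $[-1/4,1/4]$, with small first derivative and with second derivative bounded by an absolute constant. The resulting laws therefore lie in $\cP_{\rm rct}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\omega_1,\omega_2,\dots$ be the Rademacher functions of the first covariate. They take values $\pm1$, have mean zero and are orthonormal. Define
\[
\cM_p=\big\{\mu+\sigma\omega_j:\ j\ge1,\ |\mu|\le1,\ |\sigma|\le(\log(j+2))^{-1/p}\big\}.
\]
For $s\le1$, all functions with $\log(j+2)>(2/s)^p$ are within $s/2$ of a constant. Discretizing $(\mu,\sigma)$ thus gives an $s$-cover in the supremum norm of size at most $Cs^{-2}\exp\{(2/s)^p\}$. So $\cM_p$ has entropy exponent $p$. Take $\wh m_1\equiv0$, $\wh m_0\equiv-1$ and $\wh q_a\equiv1/2$.

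Given functions $\bar F$ and $G$, let $\PP_0$ have $F_1(y\mid x)=\bar F(y)$, and let $\PP_j$ have $F_1(y\mid x)=\bar F(y)+\omega_j(x)G(y)$. We use two choices, with $s$ and $\theta$ below a small constant.

\emph{First family.} For $0<16s\le\theta$, take $\bar F=\Lambda$ and $G(y)=-s\varphi(y)+\theta y\varphi(y/\theta)$. Then $|G'|\lesssim\theta$, $|G''|\lesssim1$ and $\int G'^2\lesssim s^2+\theta^3$. For $|y|\le\theta/8$,
\[
\bar F(y)\pm G(y)=\tfrac12+(1\pm\theta)y\mp s .
\]
Where $\omega_j=\pm1$, the median is therefore $\pm s/(1\pm\theta)$, and the density at the median is $1\pm\theta$. Thus $\psi_d(\PP_0)=0$ and $\psi_d(\PP_j)=-s\theta/(1-\theta^2)$. All these laws have $\delta_1\le2s$ and $\eta_1\le\theta/2$.

\emph{Second family.} Take $\bar F(y)=\Lambda(y)+s^2\varphi(y/s)$ and $G=-s\varphi$, so that $\int G'^2\lesssim s^2$. The median of $\bar F$ is $-s^2$, and the median of $\bar F\pm G$ is $\pm s$. In each case the density at the median is $1$. Thus $\psi_d(\PP_0)=-s^2$ and $\psi_d(\PP_j)=0$, while $\delta_1\le s$ and $\eta_1=0$.

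In both families, under $\PP_j$ we have $m_1=\mu+\sigma\omega_j$ with $|\sigma|\le2s$. Hence $m_1\in\cM_p$ for $j\le N:=\lfloor\exp\{(2s)^{-p}\}\rfloor-2$, and also under $\PP_0$. The likelihood ratio of $\PP_j$ to $\PP_0$ is $1+A\omega_j(X)G'(Y)/\bar F'(Y)$, and $\bar F'\ge1/2$ on the support of $G$. By orthonormality,
\[
\chi^2\Big(\frac1N\sum_{j=1}^N\PP_j^{\otimes n},\ \PP_0^{\otimes n}\Big)=\frac1N\Big\{\Big(1+\frac12\int\frac{G'^2}{\bar F'}\Big)^n-1\Big\}\le\frac1N\exp\Big(n\int G'^2\Big).
\]
For $s$ below a constant depending on $p$, this is at most $1$ provided that
\begin{equation}\label{eq:chi}
n\int G'^2\le\tfrac12(2s)^{-p}.
\end{equation}
The total variation distance is then at most $1/2$. Consequently, under one of these laws, any estimator errs by at least half the gap in $\psi_d$ with probability at least $1/4$.

Let $c$ be small. Note that $ns_0^2\le s_0^{-p}$ for every $s_0\le\delta$. The second family with $s=c\delta$ therefore satisfies~\eqref{eq:chi}, and gives a gap of $c^2\delta^2$. Next fix $s_0\le\delta$ and put $\theta_0=\min\{\eta,(ns_0^p)^{-1/3}\}$. If $\theta_0<s_0$, then $s_0\theta_0\le\delta^2$, which is already covered. Otherwise use the first family with $s=cs_0/16$ and $\theta=c\theta_0$. Then $n\int G'^2\lesssim c^2s_0^{-p}$, so~\eqref{eq:chi} holds, and the gap is at least $c^2s_0\theta_0/16$.

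Finally, compare $F_1=\Lambda$ with $F_1=\Lambda-cn^{-1/2}\varphi$. The medians are the constants $0$ and $cn^{-1/2}\le\delta$, both laws have $\eta_1=0$, and the $\chi^2$ divergence of the product measures is at most $1$. Taking the largest of the three bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerH}]
Fix an integer $N>\beta/(D\varepsilon)$. Divide $[0,1]^D$ into $k$ equal cubes, where $k$ is the smallest $D$th power of an integer with $k\ge4n^{1+1/N}$. Let $B\ge0$ be a nonzero smooth function supported inside the unit cube, and let $B_j$ be its copy of the same height rescaled to cube $j$. For signs $\omega_j$ and $s=ck^{-\beta/D}$, the function $m=s\sum_j\omega_jB_j$ lies in $\mathcal C^\beta$ if $c$ is small. For $\theta_j\in[-c,c]$ and $x$ in cube $j$, put
\[
F_1(y\mid x)=\Lambda(y)+\theta_jy\varphi(y)-(1+\theta_j)m(x)\varphi(y).
\]
For $|y|\le1/8$ this equals $1/2+(1+\theta_j)(y-m(x))$. So $m_1=m$ and $\psi_d=s(\int B)\,k^{-1}\sum_j\omega_j$.

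Let $\theta$ be uniform on $[-c,c]$. The constant $1$ is not in the span of the polynomials $(1+\theta)\theta^i$, $0\le i<N$. Project it onto the orthogonal complement of that span and rescale. This gives a polynomial $g$ with
\[
|g|\le1\text{ on }[-c,c],\qquad \E g(\theta)>0,\qquad \E[g(\theta)(1+\theta)\theta^i]=0\quad(0\le i<N).
\]
Define two priors under which the pairs $(\theta_j,\omega_j)$ are iid, $\theta_j$ is uniform on $[-c,c]$, and $\E[\omega_j\mid\theta_j]=\pm g(\theta_j)$.

Condition on all covariates and treatments. The density of an outcome in cube $j$ is affine in $\theta_j$ and $\omega_j(1+\theta_j)$. If the cube contains at most $N$ observations, the part of their joint density that is odd in $\omega_j$ is $\omega_j(1+\theta_j)$ times a polynomial in $\theta_j$ of degree less than $N$. This part has mean zero under both priors, and the even part has the same mean under both. Hence the two mixtures agree unless some cube contains more than $N$ observations. That event has probability at most $k(n/k)^{N+1}\le1/4$, which bounds the total variation distance.

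Under the two priors, $k^{-1}\sum_j\omega_j$ converges in probability to $\pm\E g(\theta)$. So under one of them, any estimator errs by at least $\frac12s(\int B)\E g(\theta)$ with probability at least $3/8-o(1)$. Since $s\asymp n^{-(1+1/N)\beta/D}$, the result follows.
\end{proof}

\subsection{Proofs in Section~\ref{sec:est}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We treat one arm and drop the index $a$, except on $d_a$. Until the last step, constants depend only on $W$ and $L$. We may assume $\delta\le b_0$, since otherwise the claim is vacuous. Write
\[
h=m-\wh m,\qquad h_t=h(X_t),\qquad r_t=d_a(X_t)-q(X_t)w_t,\qquad \langle r,g\rangle_n=\frac1n\sum_{t=1}^nr_tg(X_t).
\]

\emph{Step 1: the filtration.} Condition on $Z^{n,0}$ throughout. Let $\cF_0$ be generated by the empirical distribution of the covariates, and let $\E_0=\E[\,\cdot\mid\cF_0]$. Put $\cF_t=\cF_0\vee\sigma(Z_1,\dots,Z_t)$ and $\cF_t^-=\cF_{t-1}\vee\sigma(X_t)$. The tests are $\cF_0$-measurable, and $w_t$ is $\cF_t^-$-measurable. Given $\cF_t^-$, the pair $(A_t,Y_t)$ has law $\PP(\cdot\mid X_t)$.

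The empirical distribution $Q_t$ of $X_t,\dots,X_n$ is $\cF_{t-1}$-measurable. By exchangeability, it is the law of $X_t$ given $\cF_{t-1}$. It follows that $(Q_th^2)_{t\le n}$ is a nonnegative martingale with mean $\delta^2$. Define
\[
I_t=\one\{Q_ih^2\le b_0^2\text{ for all }i\le t\},\qquad I=I_n .
\]
Then $I_t$ is $\cF_{t-1}$-measurable, and Doob's inequality gives $\PP(I=0)\le\delta^2/b_0^2$. Since $Q_1h^2=\|h\|_n^2$, we may assume $\|h\|_n\le b_0$ when bounding any $\E_0[I\,\cdot\,]$.

\emph{Step 2: the gain of one test.} Fix a test and drop $\tau$. Write $\zeta_t=\zeta(X_t)$ and $\wt\zeta_t=\wt\zeta(X_t)$. We have $\|\zeta\|_n\le1$ and $b_0\le b\le1$. Also
\[
|\Gamma_t|\le W/b^2+WL(b+1/b)\le3WL/b^2,
\]
so $|\lambda\Gamma_t|\le1/2$ and the capital stays positive. By Lemma~\ref{lem:one}(b), the mean of $\wt\zeta_t\{d_a(X_t)-w_t\kappa_t(b)\}$ given $\cF_t^-$ differs from $\wt\zeta_tr_t$ by at most
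\[
WL|\wt\zeta_t|(|h_t|+b)\le WL\Big\{\frac{h_t^2-b^2}{2b}+b(1+\wt\zeta_t^2)\Big\}.
\]
Consequently
\begin{equation}\label{eq:gain}
\wt\zeta_tr_t-WL\Big\{\frac{h_t^2}{2b}+2b(1+\zeta_t^2)\Big\}\le\E[\Gamma_t\mid\cF_t^-]\le\wt\zeta_tr_t+WL\,\frac{h_t^2-b^2}{2b}.
\end{equation}
The same lemma and $b^2\wt\zeta_t^4\le\zeta_t^2$ give $\E[\Gamma_t^2\mid\cF_t^-]\lesssim(1+\zeta_t^2)/b$. Hence
\begin{equation}\label{eq:gain2}
\E_0\sum_t\Gamma_t^2\lesssim n/b .
\end{equation}

\emph{Step 3: the total capital and the weight error.} Let $V_t=\sum_\tau V_t(\tau)$. Level $l$ has at most $2(1+e^{H(s_l)})^2\le8e^{2H(s_l)}$ tests, so $V_0\le1$. When $I_t=1$, the last term in~\eqref{eq:gain} has nonpositive mean given $\cF_{t-1}$, for every test. The definition of $u_t$ and Lemma~\ref{lem:one}(c) now give
\[
I_t\,\E[V_t-V_{t-1}\mid\cF_{t-1}]\le I_t\,\E[r_tu_t\mid\cF_{t-1}]\le I_t\,\E\big[C(\wh q-q)^2(X_t)-cr_t^2\mid\cF_{t-1}\big].
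\]
The sum $V_0+\sum_tI_t(V_t-V_{t-1})$ is the capital at the last time at which $I_t=1$, so it is at least $IV_n$. Summing over $t$ yields
\[
\E_0[IV_n]+c\,\E_0\sum_tI_tr_t^2\le1+Cn\|\wh q-q\|_n^2 .
\]
Put $\bar\eta=\min\{1,\|\wh q-q\|_n+n^{-1/2}\}$. Since $\wh q-q$ is bounded, we obtain
\begin{equation}\label{eq:safe}
\E_0[IV_n]\lesssim n,\qquad \E_0\Big[\frac1n\sum_tI_tr_t^2\Big]\lesssim\bar\eta^2 .
\end{equation}
By Cauchy--Schwarz, every $\cF_0$-measurable function $g$ therefore satisfies
\begin{equation}\label{eq:cs}
\E_0\big[I|\langle r,g\rangle_n|\big]\lesssim\bar\eta\|g\|_n .
\end{equation}

\emph{Step 4: each test is balanced.} Fix a test again. We have $V_n(\tau)\le V_n$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Thus, on the event $I=1$,
\[
\sum_t\Gamma_t\le\frac{\log(1+IV_n)+\log(1/V_0(\tau))}{\lambda}+\lambda\sum_t\Gamma_t^2 .
\]
The right side is nonnegative. By Jensen's inequality,~\eqref{eq:gain2} and~\eqref{eq:safe}, its mean under $\E_0$ is at most a constant times
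\[
\frac{\log n+H(s_l)}{b^2}+nb\lesssim nb,
\]
where we used $nb^3\ge\max\{H(s_l),n^{1/4}\}$. The martingale $M=\sum_t(\Gamma_t-\E[\Gamma_t\mid\cF_t^-])$ has $\E_0|M|\lesssim(n/b)^{1/2}\le nb$ by~\eqref{eq:gain2}. Now use the lower bound in~\eqref{eq:gain}, together with $|\zeta_t-\wt\zeta_t|\le b\zeta_t^2$, $|r_t|\lesssim1$ and $\|h\|_n\le b$. This gives
\[
n\langle r,\zeta\rangle_n\le\sum_t\Gamma_t+|M|+Cnb .
\]
The same argument applies to the test with the opposite sign. Therefore
\begin{equation}\label{eq:bal}
\E_0\big[I|\langle r,\zeta_\tau\rangle_n|\big]\lesssim b_\tau .
\end{equation}

\emph{Step 5: chaining.} We claim that for any fixed $g\in\cM-\wh m$, with $\sigma=\|g\|_n$,
\begin{equation}\label{eq:chain}
\E_0\big[I|\langle r,g\rangle_n|\big]\lesssim J(\sigma,\bar\eta)+\sigma^2+1/n .
\end{equation}
If $\sigma>1$, this follows from~\eqref{eq:cs}. Suppose $\sigma\le1$. Let $v_l=0$ when $s_l\ge\sigma$, and otherwise let $v_l$ be a point of $\cN_l$ nearest to $g$. Then $v_0=0$, $\|g-v_l\|_n\le\min(s_l,\sigma)$ and $\|v_l-v_{l-1}\|_n\le3s_l$. Let $k$ be the largest $l\in\{1,\dots,\ell\}$ with $b(s_l)\le\bar\eta$, or $k=0$ if there is none. All these choices are $\cF_0$-measurable, and
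\[
g=\sum_{1\le l\le k,\ s_l<\sigma}(v_l-v_{l-1})+(g-v_k).
\]
Each term of the sum is $3s_l\zeta_\tau$ for a test of level $l$. By~\eqref{eq:bal}, it contributes at most a constant times
\[
s_lb(s_l)\le2\int_{s_{l+1}}^{s_l}\min\{\bar\eta,b(s)\}\,ds,
\]
because $b(\cdot)$ is nonincreasing. These integrals add up to at most $J(\sigma,\bar\eta)$. By~\eqref{eq:cs}, the function $g-v_k$ contributes at most a constant times $\bar\eta\min(s_k,\sigma)$. If $k=\ell$, this is at most $1/n$. If $k<\ell$, then $b(s)>\bar\eta$ for all $s\le s_k/2$, so it is at most $2J(\sigma,\bar\eta)$. This proves~\eqref{eq:chain}.

\emph{Step 6: conclusion.} Let $U_t$ be the variable $U$ of Lemma~\ref{lem:one} for the observation $Z_t$ and the weight $w_t$. The contribution of this arm to $\wh\psi_d-\PP_n\xi_d$ is $\bar U=n^{-1}\sum_tU_t$. On the event $I=1$, the centered part of $n\bar U$ equals the martingale $\sum_tI_t(U_t-\E[U_t\mid\cF_t^-])$. By Lemma~\ref{lem:one}(a) and~\eqref{eq:safe},
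\begin{equation}\label{eq:final}
\E_0[I|\bar U|]\lesssim\E_0\big[I|\langle r,h\rangle_n|\big]+\|h\|_n^2+n^{-1/2}\big(\|h\|_n^{1/2}+\bar\eta\big).
\end{equation}
If $\Delta\ge\delta$, bound the first term by~\eqref{eq:cs}. Otherwise choose $m^\circ\in\cM$ with $\|m^\circ-m\|\le\min(\delta,\Delta+1/n)$. Write $h=g+(m-m^\circ)$, where $g=m^\circ-\wh m$ has $\|g\|\le2\delta$. Apply~\eqref{eq:chain} to $g$ and~\eqref{eq:cs} to $m-m^\circ$.

By Markov's inequality there is $K=K(\varepsilon)\ge1$ such that, with probability at least $1-\varepsilon/4$, the empirical norms of $h$, $g$, $m-m^\circ$ and $\wh q-q$ are at most $K$ times their population norms. Since the integrand of $J$ is nonincreasing,
\[
J(2K\delta,\,K\eta+n^{-1/2})\le2K^2J(\delta,\eta)+2K\delta n^{-1/2}.
\]
On this event, the right side of~\eqref{eq:final} is thus at most a constant, now depending also on $\varepsilon$, times
\[
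\delta^2+J(\delta,\eta)+\eta\min(\delta,\Delta)+n^{-1/2}(\delta^{1/2}+\eta)+1/n .
\]
Markov's inequality given $\cF_0$ bounds $I|\bar U|$ by a multiple of this quantity, outside a further event of probability $\varepsilon/4$. Adding $\PP(I=0)$ and summing over the two arms proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Under the first condition, use $J(\delta_a,\eta_a)\le\delta_a\eta_a$. Under the second, $\Delta_a=0$ and
\[
J(\delta_a,\eta_a)\lesssim n^{-1/4}\delta_a+n^{-1/3}\delta_a^{1-p/3}=o_\PP(n^{-1/2}).
\]
So $R_n=o_\PP(n^{-1/2})$, and Theorem~\ref{thm:fixed} and the central limit theorem apply. Lemma~\ref{lem:one}(a) and~\eqref{eq:safe} give $n^{-1}\sum_tU_t^2=o_\PP(1)$ in each arm. The sample variance of the summands therefore has the same limit as that of the $\xi_d(Z_t)$. For the last claim, Lemma~\ref{lem:pilot} gives $\eta_a=o_\PP(1)$ and $\delta_a=O_\PP(n^{-1/(2+p)})$, and $2+p<\min\{4,6-2p\}$ when $p<4/3$.
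\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Take $b_0=\max\{n^{-1/4},K\delta\}$, with $2/K^2\le\varepsilon/3$. Then $b_0\le1$ for large $n$, and $b_0\delta\lesssim n^{-1/2}+\delta^2$. Let $\phi(s)=s\min\{\eta,(ns^p)^{-1/3}\}$. We have
\[
J(\delta,\eta)\lesssim b_0\delta+\int_0^\delta\phi(s)\,\frac{ds}s .
\]
The function $\phi$ is the minimum of two powers of $s$, with exponents $1$ and $1-p/3$. If $p\ne3$, it decays geometrically over dyadic scales away from its maximizer in $(0,\delta]$, so the integral is $\lesssim\sup_{s\le\delta}\phi(s)$. If $p=3$, the integral is at most $1/n+(\log n)\sup_{s\le\delta}\phi(s)$. Apply Theorem~\ref{thm:fixed} with $\varepsilon/3$, and Chebyshev's inequality to the bounded function $\xi_d$.

If no nuisance estimates are given, obtain $\wh m_a$ from Lemma~\ref{lem:pilot}(b) and take $\wh q_a$ constant. Then $\eta_a\le\sqrt L$, and $J(\delta,\sqrt L)\le\sqrt L\,J(\delta,1)$. This gives the rate~\eqref{eq:rate}, which Theorem~\ref{thm:lower} matches for $\cM_p$.
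\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Apply Theorem~\ref{thm:fixed} to $\wh d$. It remains to bound $\psi_{d^*}-\psi_{\wh d}=\PP[|\gamma|\one\{\wh d\ne d^*\}]$ and $(\PP_n-\PP)(\xi_{\wh d}-\xi_{d^*})$. If $\wh d\ne d^*$, then $|\gamma|\le|\wh\gamma-\gamma|$. The margin condition thus gives $\psi_{d^*}-\psi_{\wh d}\le c_0^\alpha\|\wh\gamma-\gamma\|_\infty^{1+\alpha}$. Splitting according to whether $|\gamma|\le t$, we also have
\[
\psi_{d^*}-\psi_{\wh d}\le t(c_0t)^\alpha+\frac{\|\wh\gamma-\gamma\|^2}t,\qquad \PP(\wh d\ne d^*)\le(c_0t)^\alpha+\frac{\|\wh\gamma-\gamma\|^2}{t^2}.
\]
The choice $t=\|\wh\gamma-\gamma\|^{2/(2+\alpha)}$ gives the second regret bound, and shows that $\PP(\wh d\ne d^*)=o_\PP(1)$. Finally, $|\xi_{\wh d}-\xi_{d^*}|\le|\wh\gamma-\gamma|+W\one\{\wh d\ne d^*\}$, which is $o_\PP(1)$ in $L_2(\PP)$. Chebyshev's inequality given $Z^{n,0}$ yields $(\PP_n-\PP)(\xi_{\wh d}-\xi_{d^*})=o_\PP(n^{-1/2})$.
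\end{proof}

\subsection{Proofs in Section~\ref{sec:holder}}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Fix an arm and condition on $Z^{n,0}$. By Lemma~\ref{lem:pilot}(b), it suffices to treat the event $\delta\le Kn^{-\beta/(2\beta+D)}$ for an arbitrary constant $K$. Put $h=m-\wh m$. In this proof $r_t=d_a-qw_t$ and $\bar r=d_a-q\bar w$ are functions of $x$. The $o(1)$ terms below are uniform over the model.

\emph{Step 1: the projections.} Norms under $\PP$ and under Lebesgue measure are equivalent. The kernel of $\Pi_l$ is bounded by $Ck_l$, and it vanishes unless its arguments lie in the same cube. So the $K_l$ are uniformly bounded on $L_1$ and on $L_2$, and $K_l(x,x)\lesssim k_l$. Since $h\in2\mathcal C^\beta$, Taylor's theorem gives $\|h-\Pi_lh\|_\infty\lesssim k_l^{-\beta/D}$. Cauchy--Schwarz gives $\|\Pi_lh\|_\infty\lesssim k_l^{1/2}\delta$. Hence
\begin{equation}\label{eq:proj}
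\|K_lh\|\lesssim\delta,\qquad \|K_lh\|_\infty\lesssim\min\big\{k_l^{-\beta/D},\,k_l^{1/2}\delta\big\},\qquad \|h\|_\infty\lesssim\delta^{2\beta/(2\beta+D)} .
\end{equation}
As $\ell\lesssim\log n$ and $k_\ell\le n/\log n$, it follows that $\sum_{l\le\ell}(b_l+\|h\|_\infty)=o(1)$. Also $\sum_{l\le\ell}\lambda_lk_l/b_l=o(1)$.

\emph{Step 2: the iterates are bounded on average.} Let $\Phi_t=\sum_l\lambda_l^{-1}\int(K_lu_t)^2\,dx$. By orthogonality, $K_lu_t=K_lu_{t-1}+\lambda_l\wh r_{t,l}K_l(\cdot,X_t)$. Therefore
\[
\Phi_t-\Phi_{t-1}=\sum_l\Big\{2\wh r_{t,l}\,(K_lu_{t-1})(X_t)+\lambda_l\wh r_{t,l}^{\,2}K_l(X_t,X_t)\Big\}.
\]
We have $\sum_lK_lu_{t-1}=u_{t-1}$. By Lemma~\ref{lem:one}(b), the mean of the increment given the past is at most
\[
2\PP[r_tu_{t-1}]+C\sum_l(b_l+\|h\|_\infty)\|K_lu_{t-1}\|_1+C\sum_l\frac{\lambda_lk_l}{b_l}\le2\PP[r_tu_{t-1}]+o(1)(1+\|u_{t-1}\|_1).
\]
Since $\Phi_n\ge0=\Phi_0$, we conclude that
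\begin{equation}\label{eq:drift}
-\sum_{t=1}^n\E\,\PP[r_tu_{t-1}]\le o(1)\Big(n+\sum_{t=1}^n\E\|u_{t-1}\|_1\Big).
\end{equation}
Where $|u_{t-1}|\ge3W$, we have $w_t=2W\operatorname{sign}(u_{t-1})$, and so $r_tu_{t-1}=q(w^*-w_t)u_{t-1}\le-|u_{t-1}|$. Thus $r_tu_{t-1}\le C-|u_{t-1}|$ almost everywhere. For large $n$, inequality~\eqref{eq:drift} now gives
\begin{equation}\label{eq:L1}
\sum_{T=0}^{n-1}\E\|u_T\|_1\lesssim n .
\end{equation}
The right side of~\eqref{eq:drift} is then $o(n)$, and Lemma~\ref{lem:one}(c) gives $n^{-1}\sum_t\E\|r_t\|^2\lesssim\eta^2+o(1)$. The function $\bar r$ is a convex combination of the $r_t$ with coefficients at most $2/n$. Hence
\begin{equation}\label{eq:rbar}
\E\|\bar r\|^2\lesssim\eta^2+o(1).
\end{equation}

\emph{Step 3: the imbalance.} For every $T$, orthogonality gives the identity
\[
\sum_{t\le T}\sum_l\wh r_{t,l}\,(K_lh)(X_t)=\int u_T\sum_l\frac{K_lh}{\lambda_l}\,dx .
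\]
The right side is at most $C\|u_T\|_1\sum_l\|K_lh\|_\infty/\lambda_l$ in absolute value. Consider the term $\wh r_{t,l}(K_lh)(X_t)$, given the past. By Lemma~\ref{lem:one}(b), its mean is within $C(b_l+\delta)\|K_lh\|$ of $\PP[r_tK_lh]$, and its variance is at most $C\|K_lh\|^2/b_l$. Sum the identity over $T\le n-1$, divide by $n(n-1)/2$, and use~\eqref{eq:L1} and $|r_t|\lesssim1$. We obtain
\begin{align*}
\E\big|\PP[\bar rh]\big|&\lesssim\sum_{l\le\ell}\Big\{\frac{\|K_lh\|_\infty}{n\lambda_l}+\big(b_l+\delta+(nb_l)^{-1/2}\big)\|K_lh\|\Big\}+\|h-\Pi_\ell h\|_\infty\\
&\lesssim\frac{\log^2n}{\sqrt n}\sum_{l\le\ell}k_l^{1/2}\|K_lh\|_\infty+(n^{-1/4}+\delta)\,\delta\log n+\Big(\frac{\log n}n\Big)^{\beta/D}.
\end{align*}
The second line uses $1/(n\lambda_l)\le(k_l/n)^{1/2}\log^2n$ and $(nb_l)^{-1/2}\le n^{-1/4}$.

Suppose $\beta>D/2$. By~\eqref{eq:proj},
\[
k_l^{1/2}\|K_lh\|_\infty\lesssim\min\{k_l^{1/2-\beta/D},\,k_l\delta\}\le\delta^{(2\beta-D)/(2\beta+D)} .
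\]
Also $\delta$ is smaller than $n^{-1/4}$ by a power of $n$. So $\E|\PP[\bar rh]|+\delta^2=o(n^{-1/2})$. If instead $\beta\le D/2$, then $k_l^{1/2}\|K_lh\|_\infty\lesssim n^{1/2-\beta/D}$ and $n^{-1/2}+\delta^2\lesssim n^{-\beta/D}$. So $\E|\PP[\bar rh]|+\delta^2\lesssim n^{-\beta/D}\log^3n$.

\emph{Step 4: evaluation.} Given both training samples, the contribution of this arm to $\wt\psi_d-\PP_n\xi_d$ is an average of $n$ iid copies of the variable $U$ of Lemma~\ref{lem:one}, with $w=\bar w(X)$. Its mean is $-\PP[\bar rh]+O(\delta^2)$, and its variance is $\lesssim(\delta+\|\bar r\|^2)/n$. Since $\bar r$ and $\xi_d$ are bounded, the uniform rates follow from Step 3. At a fixed $\PP$, Lemma~\ref{lem:pilot}(c) and~\eqref{eq:rbar} give $\|\bar r\|=o_\PP(1)$, which proves efficiency for $\beta>D/2$. The claim about $\wt\psi_{\wh d}$ then follows from the proof of Theorem~\ref{thm:opt}.
\end{proof}

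\section{Auxiliary Lemmas}

Both lemmas concern a single arm $a$, whose index we drop except on $d_a$. The first collects the calculations for one observation.

\begin{lemma}\label{lem:one}
Condition on $X=x$ and evaluate all functions at $x$. Let $|w|\le2W$, $h=m-\wh m$ and $r=d_a-qw$. Put $S=\frac12-\one\{Y\le m\}$, $\wh S=\frac12-\one\{Y\le\wh m\}$, and
\[
U=-d_ah+\one\{A=a\}(w\wh S-w^*S),\qquad \kappa(b)=\frac{\one\{A=a,\ |Y-\wh m|\le b\}}{2b}.
\]
The following hold, with constants depending only on $W$ and $L$.
\begin{enumerate}
\item[(a)] $|\E U+rh|\le WLh^2$ and $\E U^2\lesssim h^2+|h|+r^2$.
\item[(b)] $|\E\kappa(b)-q|\le L(|h|+b)$ and $\E\kappa(b)^2\le\sqrt L/(2b)$.
\item[(c)] If $w$ is the truncation of $\wh w+u$ to an interval containing $[0,W]$, then $ru\le C(\wh q-q)^2-cr^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E U=-d_ah+w\pi\{F(m)-F(\wh m)\}$ and $|F(m)-F(\wh m)-f(m)h|\le Lh^2/2$. This gives the first bound. For the second, write $w\wh S-w^*S=w(\wh S-S)+(w-w^*)S$. Then use $\E[\one\{A=a\}(\wh S-S)^2]\le\sqrt L|h|$ and $|w-w^*|=|r|/q\le W|r|$.

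(b) The mean of $\kappa(b)$ is $\pi$ times the average of $f$ over $[\wh m-b,\wh m+b]$. Every point of this interval is within $|h|+b$ of $m$. Also $\kappa(b)^2=\kappa(b)/(2b)$ and $f\le\sqrt L$.

(c) Since $w^*\in[0,W]$, the projection inequality gives $(w^*-w)(\wh w+u-w)\le0$. Therefore
\[
(w^*-w)u\le(w^*-w)(w-\wh w)\le\tfrac12(w^*-\wh w)^2-\tfrac12(w^*-w)^2 .
\]
Multiply by $q\in[1/W,\sqrt L]$, and use $r=q(w^*-w)$ and $|w^*-\wh w|\le W^2|\wh q-q|$.
\end{proof}

The second lemma supplies the nuisance estimators. Its arguments are standard. Split $Z^{n,0}$ in half, and use the first half for $\wh m$ and the second for $\wh q$.

\begin{lemma}\label{lem:pilot}
Suppose $m\in\cM$, and let $\mathcal L(g)$ be the empirical mean of $\one\{A=a\}|Y-g(X)|$.
\begin{enumerate}
\item[(a)] If $\cM$ has entropy exponent $p<2$ and $\wh m$ minimizes $\mathcal L$ over $\cM$ up to $1/n$, then $\delta=O_\PP(n^{-1/(2+p)})$.
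\item[(b)] Let $\cM$ have entropy exponent $p>0$ in the supremum norm. If $\wh m$ minimizes $\mathcal L$ over a minimal $n^{-1/(2+p)}$-net contained in $\cM$, then $\delta=O_\PP(n^{-1/(2+p)})$ uniformly in $\PP$.
\item[(c)] Let $\mathcal A_n$ be nested partitions of $\mathbb R^D$, with at most $n^{1/4}$ cells, that together generate the Borel sets. On each cell, let $\wh q$ be the sample average of $\kappa(n^{-1/4})$, taken to be zero if the cell is empty, and truncated to $[1/W,\sqrt L]$. If $\delta=o_\PP(1)$, then $\eta=o_\PP(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_g=\one\{A=a\}(|Y-g(X)|-|Y-m(X)|)$, so that $|\phi_g-\phi_{g'}|\le|g-g'|$. We have $\E[\phi_g\mid X]=2\pi\int_m^g\{F(y\mid X)-\frac12\}\,dy$. The density is at least $1/(2W)$ within distance $1/(2WL)$ of $m$, and $\pi\ge1/(W\sqrt L)$. Since $\cM$ is bounded, it follows that $\PP\phi_g\asymp\|g-m\|^2\ge\PP\phi_g^2$.

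(a) For a uniformly bounded class with uniform entropy $O(s^{-p})$, $p<2$, whose members have $L_2(\PP)$ norm at most $\sigma$, Theorem~2.1 of \citet{vdvw2011} bounds the expected supremum of $\sqrt n|\PP_n-\PP|$ by a constant times $\sigma^{1-p/2}+\sigma^{-p}n^{-1/2}$. This applies to $\{\phi_g:\|g-m\|\le\sigma\}$. The bound divided by $\sigma$ is decreasing, and the bound is $O(\sqrt n\sigma^2)$ at $\sigma=n^{-1/(2+p)}$. Together with the quadratic growth of $\PP\phi_g$, these are the hypotheses of the rate theorem for M-estimators \citep[Theorem~3.2.5]{vdvw1996}, which gives the claim.

(b) Call the net $\cN$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$ every $g\in\cN$ satisfies
\[
|(\PP_n-\PP)\phi_g|\le\tfrac12\PP\phi_g+C(\log|\cN|+x)/n .
\]
Compare $\wh m$ with the point of $\cN$ nearest to $m$. Since $\log|\cN|\lesssim n^{p/(2+p)}$, this gives $\delta^2\lesssim n^{-2/(2+p)}+x/n$.

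(c) Condition on $\wh m$, and let $\bar\kappa=\E[\kappa(n^{-1/4})\mid\mathcal A_n]$. By Lemma~\ref{lem:one}(b),
\[
\|\bar\kappa-q\|\le L(\delta+n^{-1/4})+\big\|\E[q\mid\mathcal A_n]-q\big\| ,
\]
and the last term tends to zero by martingale convergence. Consider a cell with probability $\mu>0$ that contains $N$ observations. The untruncated average estimates $\bar\kappa$ there with mean squared error $\lesssim n^{1/4}\E[1/(N+1)]\lesssim n^{1/4}/(n\mu)$. Multiplying by $\mu$ and summing over cells gives a total of $O(n^{-1/2})$. Truncation cannot increase the distance to $q$, so $\eta=o_\PP(1)$.
\end{proof}

\end{document}
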